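\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\begin{document}

\title{A Short Proof of the Characterization of Feasible Repurchasing Contracts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof for Feasible Repurchasing Contracts}
\institute{}
\maketitle

\begin{abstract}
A provider of computing resources can buy back idle units by offering its clients a menu of amounts and payments. Deng, Zheng, Sheng and Qin studied such contracts for clients with linear utility, whose unit valuations and idle capacities are private and range over finite sets. Their main theorem characterizes, by six conditions, the contracts that are resource feasible, resource greedy, incentive compatible (IC) and individually rational (IR). We give a short proof of the full theorem with no auxiliary lemma and no case distinction. The proof compares a client with the type she imitates at the smaller of their two capacities, which reduces IC to one chain of three inequalities. The same comparison verifies their optimal payment rule. Under that rule, it also improves the regret bound for their $\epsilon$-relaxed program from $\sum_k v^k\sqrt{\epsilon}$ to $(v^K-v^1)\sqrt{\epsilon}$, where $0\le v^1<\dots<v^K$ are the valuations.
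\end{abstract}

\section{Introduction}

Clients who lease computing resources often hold more than they use, and the provider may wish to repurchase the surplus. The provider knows neither how much a client can spare nor what a unit is worth to her, so a contract must withstand a client who misreports both at once. Deng et al.~\cite{deng} showed that, for resource greedy contracts, it is enough to guard against each misreport separately. This is the substance of their characterization of feasible contracts \cite[Theorem~1]{deng}, on which their optimal contract design rests.

The difficulty is that a client may overstate her capacity, as long as she can deliver the amount she selects. Suppose that a client with valuation $v$ and capacity $c$ selects the item meant for type $(w,d)$. The natural argument changes one coordinate at a time, passing through the item $(v,d)$. However, that item may ask for more than $c$ units, and then no incentive constraint compares it with her own. The proof in~\cite{deng} therefore distinguishes two cases. In the harder one, it applies greediness at both valuations, and then applies the capacity constraint in both directions to show that two payments agree.

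Our contribution is a route on which this obstacle never arises:
\[
(v,c)\ \longrightarrow\ (v,m)\ \longrightarrow\ (w,m)\ \longrightarrow\ (w,d),
\qquad m=\min\{c,d\}.
\]
At each step, the type on the left can deliver the item on the right. Greediness is needed only for the last pair of items, and only an inequality between their payments is required. The complete proof is in Section~\ref{sec:char}. Section~\ref{sec:opt} applies the same idea to the optimal payments and the regret bound of~\cite{deng}; the main proof does not depend on that section.

\section{Related Works}

\textit{Mechanism Design with Private Capacities.}
Monotonicity of the allocation and the payment formula for a single private parameter go back to Myerson~\cite{myerson}. Iyengar and Kumar~\cite{iyengar} studied procurement from suppliers with private costs and capacities, and Malakhov and Vohra~\cite{malakhov} studied buyers with private capacities that cannot be overstated. Bhat et al.~\cite[Theorem~1]{bhat} characterized IC and IR in a procurement model that also forbids overstatement. Their proof passes through $(v,d)$, and for $d\le c$ our route reduces to this standard one. Devanur et al.~\cite{devanur} allowed buyers to overstate their demands and reduced IC to local constraints. In their model, demand caps a buyer's value and does not restrict which items she may select.

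\textit{Repurchasing Contracts.}
The model, the characterization and the payment rule below are due to Deng et al.~\cite{deng}, whose proof is the only earlier one we know. Our treatment of necessity and of IR is the usual single-parameter argument, which they also use. The observation that greediness can force two items to ask for the same amount appears in the second case of their Appendix~A. What we add is the choice of $\min\{c,d\}$, which makes that observation apply to every deliverable misreport and removes the case analysis.

\section{Preliminaries}

This section recalls the model of~\cite{deng} in lighter notation.

\subsection{The Computing Resources Repurchasing Problem}

Let $V=\{v^1<\dots<v^K\}$ and $C=\{c^1<\dots<c^L\}$ be sets of non-negative reals. Each client has a private \emph{type} $(v,c)\in V\times C$, consisting of her valuation $v$ for one unit and her idle capacity $c$. If the provider repurchases a total amount $X$ for a total payment $P$, his utility is $\alpha X-P+M\min\{0,X-D\}$. Here $\alpha$ is the rental price, $D$ is a supply target and $M$ is a penalty rate. We only use the fact that, for fixed amounts, he prefers lower payments.

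\subsection{Contract}

\begin{definition}[Contract]
A \emph{contract} consists of two functions $x,p:V\times C\to\mathbb R_{\ge0}$. Its \emph{item} $(w,d)$ asks for the amount $x(w,d)$ and pays $p(w,d)$.
\end{definition}

A client of type $(v,c)$ can \emph{deliver} the item $(w,d)$ if $x(w,d)\le c$. She may select any such item, and her utility from it is
\[
U_v(w,d)=p(w,d)-v\,x(w,d).
\]

\subsection{Problem Formulation}

The provider optimizes over the following class of contracts.

\begin{definition}[Feasibility]\label{def:feasible}
A contract is \emph{feasible} if it has the following properties for all $v,w\in V$ and $c,d\in C$.
\begin{itemize}
\item \emph{Resource feasibility:} $x(v,c)\le c$.
\item \emph{Resource greediness:} if $c<d$, then $x(v,c)\le x(v,d)$; and if $x(v,c)<x(v,d)$, then $x(v,c)=c$.
\item \emph{Incentive compatibility:} $U_v(v,c)\ge U_v(w,d)$ whenever $x(w,d)\le c$.
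\item \emph{Individual rationality:} $U_v(v,c)\ge0$.
\end{itemize}
\end{definition}

\section{Feasible and Optimal Repurchasing Contracts}

\subsection{Characterization of Feasible Contracts}\label{sec:char}

\begin{theorem}[Feasible Contract~\cite{deng}]\label{thm:main}
A contract is feasible if and only if, for all $v,w\in V$ and $c,d\in C$:
\begin{description}
\item[(P1)] $x(v,c)\le c$;
\item[(P2)] $c\ge x(v,c)\ge x(w,c)\ge0$ whenever $v\le w$;
\item[(P3)] $v\bigl(x(v,c)-x(w,c)\bigr)\le p(v,c)-p(w,c)\le w\bigl(x(v,c)-x(w,c)\bigr)$;
\item[(P4)] $U_v(v,c)\ge U_v(v,d)$ whenever $x(v,d)\le c$;
\item[(P5)] $U_{v^K}(v^K,c)\ge0$;
\item[(P6)] if $c<d$, then $x(v,c)\le x(v,d)$; and if $x(v,c)<x(v,d)$, then $x(v,c)=c$.
\end{description}
\end{theorem}

\begin{proof}
Conditions (P1) and (P6) are resource feasibility and greediness. The left half of (P3) rearranges to $U_v(v,c)\ge U_v(w,c)$, and the right half is the left half with $v$ and $w$ exchanged.

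\smallskip\noindent\emph{Necessity.}
Condition (P3) is IC with $d=c$, which applies by (P1). Condition (P4) is IC with $w=v$, and (P5) is IR at $v^K$. The two ends of (P3) give $(w-v)\bigl(x(v,c)-x(w,c)\bigr)\ge0$, and (P2) follows from this, (P1) and $x\ge0$.

\smallskip\noindent\emph{Sufficiency.}
By (P3), $x\ge0$ and (P5), we have
$U_v(v,c)\ge U_v(v^K,c)\ge U_{v^K}(v^K,c)\ge0$,
which is IR.

For IC, suppose $x(w,d)\le c$ and put $m=\min\{c,d\}$. By (P6) and (P1),
\begin{equation}\label{eq:same}
x(w,m)\le x(w,d)\le m.
\end{equation}
The first inequality cannot be strict, since (P6) would then give $x(w,m)=m$. So the items $(w,m)$ and $(w,d)$ ask for the same amount, and (P4) for type $(w,m)$ reads $p(w,m)\ge p(w,d)$. Therefore
\begin{equation}\label{eq:chain}
U_v(v,c)\ \ge\ U_v(v,m)\ \ge\ U_v(w,m)\ \ge\ U_v(w,d).
\end{equation}
The first step is (P4), as $x(v,m)\le m\le c$. The second is (P3). The third holds because $(w,m)$ pays at least as much for the same amount. \qed
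\end{proof}

The single use of the second clause of (P6) cannot be avoided. Take $V=C=\{1,2\}$, with the pairs $(x,p)$ given by
\[
\begin{array}{c|cc}
 & \ c=1\ & \ c=2\ \\ \hline
v=1\ & (1,1) & (2,3)\\
v=2\ & (0,0) & (1,2)
\end{array}
\]
This contract satisfies (P1)--(P5) and the first clause of (P6). Yet a client of type $(1,1)$ raises her utility from $0$ to $1$ by selecting the item meant for type $(2,2)$.

\subsection{Optimal Contract Design}\label{sec:opt}

We now turn to the payments. Given an allocation $x$, define
\begin{equation}\label{eq:pay}
r(v,c)=\sum_{j:\,v^j>v}(v^j-v^{j-1})\,x(v^j,c),
\qquad
p^*(v,c)=v\,x(v,c)+r(v,c).
\end{equation}
Thus $r(v,c)$ is the utility of a truthful client under $p^*$. Summation by parts shows that $p^*$ is the rule of \cite[Propositions~1 and~2]{deng}. The next statement covers both $|C|=1$ and $|C|>1$.

\begin{proposition}[Optimal Payment]\label{prop:pay}
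If $x$ satisfies (P1), (P2) and (P6), then $(x,p^*)$ is feasible, and every feasible contract $(x,p)$ has $p\ge p^*$ at every item.
\end{proposition}

The proof is given in Appendix~\ref{app:pay}.

To optimize over $x$ numerically, Deng et al.\ relax the second clause of (P6) to
\begin{equation}\label{eq:relax}
\bigl(x(v,d)-x(v,c)\bigr)\bigl(c-x(v,c)\bigr)\le\epsilon
\qquad\text{for all } v\in V \text{ and } c\le d \text{ in } C.
\end{equation}
They show that a client then gains at most $\sum_k v^k\sqrt\epsilon$ by misreporting \cite[Lemma~4]{deng}. Under $p^*$, the relaxation affects only the last step of \eqref{eq:chain}. This gives a bound that depends only on the range of the valuations and on $\epsilon$.

\begin{proposition}[Bounded Regret]\label{prop:regret}
Let $\epsilon\ge0$. Suppose that $x$ satisfies (P1), (P2), the first clause of (P6) and \eqref{eq:relax}, and that the payments are $p^*$. Then, for all $v,w\in V$ and $c,d\in C$ with $x(w,d)\le c$,
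\[
U_v(w,d)-U_v(v,c)\le(v^K-v^1)\sqrt\epsilon.
\]
\end{proposition}

The proof is given in Appendix~\ref{app:regret}.

\section{Conclusion}

We have reproved the characterization of feasible repurchasing contracts by comparing two types at the smaller of their capacities. Under the conditions of the theorem, any item that a client can deliver is matched by one that asks for the same amount, pays no less, and does not overstate her capacity. A joint misreport is then ruled out by the single-parameter constraints. The example in Section~\ref{sec:char} shows that this reduction can fail without greediness, so a characterization for general contracts would need further constraints.

\begin{thebibliography}{9}

\bibitem{bhat}
Bhat, S., Jain, S., Gujar, S., Narahari, Y.: An optimal bidimensional multi-armed bandit auction for multi-unit procurement. arXiv:1502.06934 (2015)

\bibitem{deng}
Deng, Z., Zheng, Y., Sheng, C., Qin, S.: Optimal repurchasing contract design for efficient utilization of computing resources. arXiv:2504.14823 (2025)

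\bibitem{devanur}
Devanur, N.R., Haghpanah, N., Psomas, C.A.: Optimal multi-unit mechanisms with private demands. arXiv:1704.05027 (2017)

\bibitem{iyengar}
Iyengar, G., Kumar, A.: Optimal procurement mechanisms for divisible goods with capacitated suppliers. Review of Economic Design \textbf{12}(2), 129--154 (2008)

\bibitem{malakhov}
Malakhov, A., Vohra, R.V.: An optimal auction for capacity constrained bidders: a network perspective. Economic Theory \textbf{39}(1), 113--128 (2009)

\bibitem{myerson}
Myerson, R.B.: Optimal auction design. Mathematics of Operations Research \textbf{6}(1), 58--73 (1981)

\end{thebibliography}

\appendix

\section{Omitted Proof of Proposition~\ref{prop:pay}}\label{app:pay}

\begin{proof}
Clearly $p^*\ge0$, so by Theorem~\ref{thm:main} feasibility requires only (P3)--(P5). For $v<w$, the difference $r(v,c)-r(w,c)$ is the sum of $(v^j-v^{j-1})\,x(v^j,c)$ over $v<v^j\le w$. Hence (P2) gives
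\[
(w-v)\,x(w,c)\le r(v,c)-r(w,c)\le(w-v)\,x(v,c).
\]
Adding $v\,x(v,c)-w\,x(w,c)$ throughout yields (P3), which is symmetric in $v$ and $w$.

For (P4), let $x(v,d)\le c$ and $m=\min\{c,d\}$. Every valuation $w>v$ has $x(w,d)\le c$ by (P2). As in \eqref{eq:same}, conditions (P1) and (P6) then give $x(w,d)=x(w,m)\le x(w,c)$. So $r(v,d)\le r(v,c)$, term by term. Finally, (P5) holds because $r(v^K,c)=0$.

Now let $(x,p)$ be feasible and write $u(v,c)=p(v,c)-v\,x(v,c)$. For $j\ge2$, IC gives
\[
u(v^{j-1},c)-u(v^j,c)\ge(v^j-v^{j-1})\,x(v^j,c).
\]
Summing over $v^j>v$ and using $u(v^K,c)\ge0$, we obtain $u(v,c)\ge r(v,c)$. That is, $p\ge p^*$. \qed
\end{proof}

\section{Omitted Proof of Proposition~\ref{prop:regret}}\label{app:regret}

\begin{proof}
Put $m=\min\{c,d\}$. The first step of \eqref{eq:chain} still holds, because $x$, and hence $r$, is non-decreasing in the capacity. The second step holds because Appendix~\ref{app:pay} derives (P3) for $p^*$ from (P2) alone. Thus $U_v(v,c)\ge U_v(w,m)$.

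For $z\in V$ with $z\ge w$, let $\delta(z)=x(z,d)-x(z,m)$. Since $x(z,d)\le x(w,d)\le m$, we have $0\le\delta(z)\le m-x(z,m)$. So \eqref{eq:relax} gives $\delta(z)^2\le\epsilon$. By \eqref{eq:pay},
\begin{align*}
U_v(w,d)-U_v(w,m)
&=(w-v)\,\delta(w)+\sum_{j:\,v^j>w}(v^j-v^{j-1})\,\delta(v^j)\\
&\le(w-v^1)\sqrt\epsilon+(v^K-w)\sqrt\epsilon
=(v^K-v^1)\sqrt\epsilon.
\end{align*}
Together with $U_v(v,c)\ge U_v(w,m)$, this proves the bound. \qed
\end{proof}

\end{document}
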